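\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{E\,}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\hq}{\widehat{q}}
\newcommand{\hF}{\widehat{F}}
\newcommand{\hG}{\widehat{G}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\oT}{\overline{T}}
\newcommand{\av}[1]{\langle #1\rangle_T}
\newcommand{\uto}{\rightrightarrows}

\newtheorem{lem}{Lemma}[section]
\newtheorem{Theo}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]

\begin{document}
\title{\bf A short proof of the limit law of a parameter constancy test\\
in general causal time series models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}: We consider Kengne's test for a change in the
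parameter of a causal process such as AR($\infty$), ARCH($\infty$) or
TARCH($\infty$). We give a short proof that, when there is no change, each of
its two statistics converges in law to the supremum of the squared norm of a
Brownian bridge. One ergodic lemma treats all subsamples at once, and one Taylor
expansion reduces both statistics to the same martingale bridge. No limit
theorem for quasi-likelihood estimators is quoted. The proof also shows that the
two statistics are asymptotically equal, which gives the exact limiting size of
the test. The same lemmas give almost sure divergence when there is one change.

\section{Introduction}

A model fitted to a long record is of use only if its parameter has stayed the
same throughout. Tests of this hypothesis go back to Page \cite{Page}. One
approach compares estimates from parts of the sample with the estimate from the
whole sample. Lee {\it et al.} \cite{Lee} developed it for time series by
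linearising the estimator and applying an invariance principle, and Lee and Song
\cite{LeeSong} treated ARMA-GARCH models. Kengne \cite{K} extended it to a wide
class of processes with infinite memory. Diop and Kengne \cite{DK17,DK21}
studied related statistics, which compare the two subsample estimators directly.
The general theorem of \cite{DK21} takes as hypotheses the consistency and
asymptotic normality of the estimator on segments, and a square integrable
envelope for the score. Our aim is a simple and self-contained proof of the main
theorem of \cite{K}, which is Theorem 3.1 there. All references to \cite{K}
follow its arXiv version.

Let $(\xi_t)_{t\in\Z}$ be iid with $\E\xi_0=0$, $\E\xi_0^2=1$ and
$\E\xi_0^4<\infty$. Let $f_\theta,M_\theta:\R^\N\to\R$ be measurable functions
indexed by a compact set $\Theta\subset\R^d$.

\medskip\noindent{\bf Class ${\cal M}_T(M_\theta,f_\theta)$:}
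{\it For $T\subset\Z$, this is the set of processes $X$ such that}
\begin{equation}\label{model}
X_t=M_\theta(X_{t-1},X_{t-2},\ldots)\,\xi_t+f_\theta(X_{t-1},X_{t-2},\ldots),
\qquad t\in T.
\end{equation}
We observe $X_1,\ldots,X_n$. As in \cite{BKW} and in the proofs of \cite{K}, the
process is in its stationary regime until a change occurs. The hypotheses are:

\medskip\noindent
$H_0$: $X$ is the stationary solution in
${\cal M}_\Z(M_{\theta_0},f_{\theta_0})$ for some $\theta_0\in\Theta$.

\smallskip\noindent
$H_1^{(loc)}$: for some $\tau^*\in(0,1)$ and $\theta_1^*\ne\theta_2^*$ in
$\Theta$, $X$ is the stationary solution with parameter $\theta_1^*$ up to time
$[n\tau^*]$, and follows (\ref{model}) with parameter $\theta_2^*$ afterwards.

\medskip
The proof in \cite{K} goes through six lemmas. It expands both the exact and the
truncated likelihood, proves a functional limit theorem for the score at the
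full-sample estimator, and transfers this limit back to the estimators. It takes
consistency, asymptotic normality and the convergence of the derivatives of the
likelihood from Bardet and Wintenberger \cite{BW} and Bardet {\it et al.}
\cite{BKW}.

We keep the classical plan of linearisation followed by an invariance principle,
but need neither this detour nor these results. The number of lags kept in the
likelihood is treated as an extra index. An ergodic lemma in the style of Maker
\cite{Maker} then handles initial segments, final segments and the unobserved
past together. The error in the Taylor expansion is a small matrix times a
partial sum of the score, so it is uniformly negligible and no preliminary rate
for the estimator is required. Only three results are quoted: the existence of
the stationary solution, the ergodic theorem and the martingale invariance
principle.

Section 2 gives the assumptions, examples and statistics. Section 3 states the
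results, and Section 4 proves them.

\section{Assumptions and test statistics}

\subsection{Assumptions on the class of models ${\cal M}_\Z(M_\theta,f_\theta)$}

The assumptions are those of \cite{K}. We write $\partial$ for differentiation
in $\theta$, a prime for transposition, $\|\cdot\|$ for the Euclidean or
operator norm, and $\|g\|_{\cal K}=\sup_{\theta\in{\cal K}}\|g(\theta)\|$. Put
$h_\theta=M_\theta^2$. For each $x$, the maps $\theta\mapsto f_\theta(x)$ and
$\theta\mapsto M_\theta(x)$ are of class $C^2$ on $\Theta$.

\medskip\noindent{\bf Assumption A$(\Psi,p)$:} For $i=0,1,2$, some summable
nonnegative sequence $(\alpha_j^{(i)}(\Psi))_{j\ge1}$ satisfies
\begin{equation}\label{lip}
\|\partial^i\Psi_\theta(x)-\partial^i\Psi_\theta(y)\|
\le\sum_{j\ge1}\alpha_j^{(i)}(\Psi)\,|x_j^p-y_j^p|,
\qquad \theta\in\Theta,\quad x,y\in\R^\N .
\end{equation}

\noindent{\bf Assumption K:} Either A$(f,1)$ and A$(M,1)$ hold (the general
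case, $p=1$), or $f\equiv0$ and A$(h,2)$ holds (the ARCH-type case, $p=2$). Let
$\alpha_j^{(i)}$ stand for $\alpha_j^{(i)}(f)+\alpha_j^{(i)}(M)$ or for
$\alpha_j^{(i)}(h)$ accordingly. Then
$\alpha_j^{(0)}+\alpha_j^{(1)}=O(j^{-\ell})$ for some $\ell>2$.

\medskip
A point $\theta\in\Theta$ lies in $\Theta(4)$ if, at this single point,
(\ref{lip}) with $i=0$ holds for coefficients $\alpha_j(\Psi,\theta)$ such that
$\sum_j\beta_j(\theta)<1$, where
\[
\beta_j(\theta)=\alpha_j(f,\theta)+(\E\xi_0^4)^{1/4}\alpha_j(M,\theta)
\quad(p=1),\qquad
\beta_j(\theta)=(\E\xi_0^4)^{1/2}\alpha_j(h,\theta)\quad(p=2).
\]
Changing one coordinate at a time in (\ref{lip}) shows that we may take
$\alpha_j(\Psi,\theta)\le\alpha_j^{(0)}(\Psi)$. For $\theta\in\Theta(4)$,
equation (\ref{model}) on $\Z$ has a unique causal stationary solution with
$\E X_0^4<\infty$. In it, $X_t$ is a fixed measurable function of
$(\xi_t,\xi_{t-1},\ldots)$, so the solution is ergodic (see \cite{DW} and
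\cite[Proposition 1 and Corollary 1]{BW}). In the following assumptions, $X$ is
the stationary solution under consideration.

\medskip\noindent{\bf Assumption D:} $h_\theta(x)\ge\underline h>0$ for all
$\theta$ and $x$.

\smallskip\noindent{\bf Assumption Id:} Two distinct points of $\Theta$ never
give almost surely equal pairs $(f_\theta,h_\theta)(X_0,X_{-1},\ldots)$.

\smallskip\noindent{\bf Assumption Var:} For each $\theta$, the $d$ components
of $\partial f_\theta(X_0,X_{-1},\ldots)$, or those of
$\partial h_\theta(X_0,X_{-1},\ldots)$, are linearly independent random
variables.

\subsection{Examples}

\begin{enumerate}
\item AR($\infty$) models have $f_\theta(x)=\sum_j\phi_j(\theta)x_j$ and
$M_\theta\equiv1$. Here $p=1$ and $\alpha_j^{(i)}=\|\partial^i\phi_j\|_\Theta$.
Any innovation variance $\sigma^2>0$ is covered. Indeed, when $M$ is free of
$\theta$, replacing $(M,\xi_t)$ by $(\sigma M,\xi_t/\sigma)$ does not alter the
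statistics defined below.
\item ARCH($\infty$) models, which include GARCH models, have
$h_\theta(x)=\psi_0(\theta)+\sum_j\psi_j(\theta)x_j^2$ with $\psi_j\ge0$. Here
$p=2$ and $\alpha_j^{(i)}=\|\partial^i\psi_j\|_\Theta$, and {\bf D} holds if
$\inf_\Theta\psi_0>0$.
\end{enumerate}

\subsection{Test statistics}

For $0\le m\le\infty$, the Gaussian contrast with $m$ lags is
\[
q_{t,m}(\theta)=\frac{(X_t-f_\theta(x))^2}{h_\theta(x)}+\log h_\theta(x),
\qquad x=(X_{t-1},\ldots,X_{t-m},0,0,\ldots).
\]
The exact contrast is $q_t=q_{t,\infty}$ and the observable one is
$\hq_t=q_{t,t-1}$. For a finite interval $T$ of positive integers, write
$\av{g_t}=|T|^{-1}\sum_{t\in T}g_t$. The quasi-maximum likelihood estimator
$\hth(T)$ is any measurable minimiser of $\av{\hq_t}$ over $\Theta$. Set
\[
\hF(T)=\av{\partial^2\hq_t(\hth(T))},\qquad
\hG(T)=\av{\partial\hq_t(\hth(T))\,\partial\hq_t(\hth(T))'},\qquad
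\hS(T)=\hF(T)\hG(T)^{-1}\hF(T),
\]
with $\hS(T)=0$ when $\hG(T)$ is singular. Let $T_k=\{1,\ldots,k\}$,
$\oT_k=\{k+1,\ldots,n\}$ and
\begin{align*}
\hS_{n,k}&=\frac kn\,\hS(T_k)+\frac{n-k}{n}\,\hS(\oT_k),\\
\hQ^{(1)}_{n,k}&=\frac{k^2}{n}\big(\hth(T_k)-\hth(T_n)\big)'\,\hS_{n,k}\,
\big(\hth(T_k)-\hth(T_n)\big),\\
\hQ^{(2)}_{n,k}&=\frac{(n-k)^2}{n}\big(\hth(\oT_k)-\hth(T_n)\big)'\,\hS_{n,k}\,
\big(\hth(\oT_k)-\hth(T_n)\big).
\end{align*}
Take any sequence $v_n\to\infty$ with $v_n/n\to0$, and put
$\Pi_n=[v_n,n-v_n]\cap\N$. The statistics of \cite{K} are
\[
\hQ_n^{(j)}=\max_{k\in\Pi_n}\hQ_{n,k}^{(j)}\quad(j=1,2),\qquad
\hQ_n=\max\big(\hQ_n^{(1)},\hQ_n^{(2)}\big).
\]
For the stationary solution with parameter $\theta_0$, we write
$s_t=\partial q_t(\theta_0)$, $G=\E s_0s_0'$ and $F=\E\partial^2q_0(\theta_0)$.

\section{Asymptotic results}

\subsection{Asymptotics under the null hypothesis}

\begin{Theo}\label{theo1}
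Suppose that {\bf D}, {\bf Id}, {\bf Var}, {\bf K} and $H_0$ hold, with
$\theta_0$ in the interior of $\Theta(4)$. Suppose that $G$ is invertible, which
is automatic unless $\xi_0$ takes only two values. Then, with $W_d$ a
$d$-dimensional Brownian bridge,
\[
\hQ_n^{(j)}\ \xrightarrow[n\to\infty]{\cal D}\
\sup_{0\le\tau\le1}\|W_d(\tau)\|^2,\qquad j=1,2.
\]
Moreover $\max_{k\in\Pi_n}|\hQ_{n,k}^{(1)}-\hQ_{n,k}^{(2)}|\to0$ in probability,
so that $\hQ_n$ has the same limit.
\end{Theo}

The limit has a continuous distribution function (Kiefer \cite{Kiefer}). Writing
$c_\alpha$ for its $(1-\alpha)$-quantile, we obtain the size of the test.

\begin{cor}
In the setting of Theorem \ref{theo1}, $P(\hQ_n>c_\alpha)\to\alpha$ for every
$\alpha\in(0,1)$.
\end{cor}

The test in \cite{K} uses the threshold $c_{\alpha/2}$, and its limiting size is
bounded there by $\alpha$. That limiting size is thus exactly $\alpha/2$.

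\begin{rem}
The proof in \cite{K} also uses $\E\xi_0^2=1$ and the invertibility of $G$,
although its theorem does not list them. The second is asserted in Lemma 5.1
there, which overlooks two-valued innovations. Neither condition can be dropped.
Take $f\equiv0$, $h_\theta\equiv\theta$, $\Theta=[1,3]$ and $\theta_0=2$, so
that {\bf D}, {\bf Id}, {\bf Var} and {\bf K} hold. If $\xi_0=\pm1$, then
$\hth(T)=2$ for every $T$. If $\xi_0$ is symmetric with $|\xi_0|$ uniform on
$[2,3]$, then $\hth(T)=3$ for every $T$. In both cases $\hQ_n=0$.
\end{rem}

\begin{rem}
Lemmas 5.2 and 5.3 of \cite{K} rely on
$\max_{k\in\Pi_n}\sqrt k\,\|\hth(T_k)-\theta_0\|=O_P(1)$. By the law of the
iterated logarithm, this fails even for the mean of iid Gaussian variables. Our
proof works with the weight $k/\sqrt n$ in place of $\sqrt k$; see (\ref{lin}).
\end{rem}

\subsection{Asymptotics under a local alternative}

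We also recover Theorem 3.2 of \cite{K}. Its proof there uses the invertibility
of $G$ in both regimes; we use it only in the first.

\begin{Theo}\label{theo2}
Suppose that {\bf D}, {\bf K} and $H_1^{(loc)}$ hold, with
$\theta_1^*,\theta_2^*$ in the interior of $\Theta(4)$. Suppose that {\bf Id}
and {\bf Var} hold for both stationary solutions, and that the matrix $G$ of the
first is invertible. Then $\hQ_n\to\infty$ almost surely.
\end{Theo}

\section{Proofs of the main results}

The letter $C$ denotes deterministic constants that depend only on the model. We
use two classical theorems.

\medskip\noindent{\it Ergodic theorem} \cite[Theorem 2.7]{SM}. Let $(g_t)$ be a
stationary ergodic sequence of random continuous maps from a compact set
${\cal K}\subset\R^d$ to a Euclidean space. If $\E\|g_0\|_{\cal K}<\infty$, then
$\|k^{-1}\sum_{t=1}^kg_t-\E g_0\|_{\cal K}\to0$ a.s.

\medskip\noindent{\it Invariance principle} (\cite[Theorem 23.1]{Bil}; for
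vectors see \cite[Theorem VIII.3.33]{JS}). Let $(s_t)$ be stationary ergodic
square integrable martingale differences in $\R^d$ with invertible covariance
$G$. Then $(nG)^{-1/2}\sum_{t=1}^{[n\tau]}s_t$ converges in law in
$D([0,1],\R^d)$ to a standard Brownian motion.

\subsection{Some preliminary results}

In this subsection {\bf D}, {\bf Id}, {\bf Var}, {\bf K} and $H_0$ hold, and
$\theta_0$ is interior to $\Theta(4)$. Choose $\rho>0$ so that $\Theta$ contains
the closed ball of radius $2\rho$ about $\theta_0$. Let $U$ be the closed ball
of radius $\rho$ about $\theta_0$. Define
\[
Z_t=\Big(1+X_t^2+\sum_{j\ge1}a_jX_{t-j}^2\Big)^{1/2},\qquad
a_j=\alpha_j^{(0)}+\alpha_j^{(1)}+\alpha_j^{(2)} .
\]
By Minkowski's inequality $\E Z_0^4<\infty$. Hence
$\max_{1\le t\le n}Z_t^4=o(n)$ a.s.\ by the Borel--Cantelli lemma, and
$\sum_{t=1}^nZ_t^4=O(n)$ a.s.\ by the ergodic theorem. Multiplying the two gives
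\begin{equation}\label{Z8}
\sum_{t=1}^nZ_t^8=o(n^2)\quad\text{a.s.}
\end{equation}
The first two lemmas are computations on the model, of the kind found in
\cite{BW} and, for ARCH($\infty$), in \cite{RZ}. We include them so that nothing
about the likelihood has to be quoted.

\begin{lem}\label{bounds}
Almost surely:
\begin{enumerate}
\item[(i)] $\|q_{t,m}\|_\Theta+\|\partial q_{t,m}\|_U+\|\partial^2q_{t,m}\|_U
\le CZ_t^4$ for all $t$ and $m$;
\item[(ii)] $\|\partial^iq_{t,m}-\partial^iq_t\|_\Theta\to0$ as $m\to\infty$,
for all $t$ and $i=0,1,2$;
\item[(iii)] $\sum_{t\ge1}e_t<\infty$, where
$e_t=\|\partial\hq_t(\theta_0)-s_t\|$.
\end{enumerate}
\end{lem}

\begin{proof}
Evaluate $f,M,h$ at $(X_{t-1},\ldots,X_{t-m},0,\ldots)$ and put $r=X_t-f$, so
that $q_{t,m}=r^2/h+\log h$.

(i) Inequality (\ref{lip}) with $y=0$ and the Cauchy--Schwarz inequality give
$\|\partial^if\|_\Theta\le CZ_t$ for $i\le2$, and the same for $M$ when $p=1$.
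In both cases, therefore,
\begin{equation}\label{env}
\|\partial^ir\|_\Theta\le CZ_t,\qquad \|\partial^ih\|_\Theta\le CZ_t^2,
\qquad i=0,1,2.
\end{equation}
This bounds $\|q_{t,m}\|_\Theta$. Next we use the positivity of $h$, as in
Glaeser's inequality \cite{Gl}. For $\theta\in U$ and a unit vector $u$,
Taylor's formula and (\ref{env}) give
\[
0\le h(\theta-\rho u/Z_t)\le h(\theta)-\rho\,u'\partial h(\theta)/Z_t+C .
\]
Since $h\ge\underline h$, it follows that
\begin{equation}\label{glaeser}
\|\partial h/h\|_U\le CZ_t .
\end{equation}
Thus $r^2$, $1/h$, $\log h$ and their first two derivatives are all bounded by
$CZ_t^2$ on $U$. The product rule gives (i).

(ii) By (\ref{lip}), truncation after $m$ lags changes $f$, $M$ (or $h$) and
their first two derivatives by at most $\sum_{j>m}a_j(1+X_{t-j}^2)$, uniformly
on $\Theta$. This tends to $0$, and $h\ge\underline h$.

(iii) For $m=t-1$, the change in these functions and in their first derivatives
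is at most
\[
C\sum_{i\ge0}(t+i)^{-\ell}(1+X_{-i}^2)\le Rt^{-\ell/2},\qquad
R=C\sum_{i\ge0}(1+i)^{-\ell/2}(1+X_{-i}^2),
\]
and $R<\infty$ a.s.\ because $\ell>2$. The quantities $r$, $\partial f$, $1/h$,
$\partial h$ are bounded by $C$ times $Z_t$, $Z_t$, $1$, $Z_t^2$ respectively.
Each changes by at most $CRt^{-\ell/2}$ times its bound. (For $p=1$, note that
$\partial h=2M\partial M$ and that $x^{-2}$ is Lipschitz on
$\{x^2\ge\underline h\}$.) Changing one factor at a time in
\begin{equation}\label{score}
\partial q_{t,m}=-2r\,\partial f/h+\partial h/h-r^2\,\partial h/h^2
\end{equation}
gives $e_t\le CRt^{-\ell/2}Z_t^4$. The series $\sum_tt^{-\ell/2}Z_t^4$ has
finite mean, so it converges a.s.
\end{proof}

\begin{lem}\label{pop}
The function $\E q_0$ has $\theta_0$ as its only minimiser on $\Theta$. The
$s_t$ are stationary ergodic square integrable martingale differences. The
matrix $F$ is positive definite, and so is $G$ unless $\xi_0$ takes only two
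values.
\end{lem}

\begin{proof}
Evaluate $f,M,h$ at the whole past. Conditioning on that past gives
\[
\E q_0(\theta)-\E q_0(\theta_0)
=\E\Big[\frac{(f_\theta-f_{\theta_0})^2}{h_\theta}
+\frac{h_{\theta_0}}{h_\theta}-1-\log\frac{h_{\theta_0}}{h_\theta}\Big],
\]
which is positive for $\theta\ne\theta_0$ by {\bf Id}. At $\theta_0$, put
$A=\partial f/M$ and $B=\partial h/h$. These vectors depend only on the past,
and they are square integrable by (\ref{env}) and (\ref{glaeser}). From
(\ref{score}),
\begin{align*}
s_0&=-2\xi_0A+(1-\xi_0^2)B,\\
\partial^2q_0(\theta_0)&=2AA'+(2\xi_0^2-1)BB'
+2\xi_0(AB'+BA'-\partial^2f/M)+(1-\xi_0^2)\,\partial^2h/h .
\end{align*}
The first line gives the claim on $(s_t)$. The second gives $F=\E[2AA'+BB']$,
which is positive definite by {\bf Var}. Finally, suppose that $u'Gu=0$ with
$u\ne0$, so that $u's_0=0$ a.s. Given the past, $u's_0$ is a polynomial of
degree at most two in $\xi_0$. By {\bf Var}, this polynomial is nonzero with
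positive probability. So $\xi_0$ takes at most two values.
\end{proof}

The intervals that enter the statistics form the family
${\cal T}_n=\{T_n\}\cup\{T_k,\oT_k:k\in\Pi_n\}$. For random elements $\zeta(T)$
of a normed space and a constant $\zeta$, we write $\zeta(T)\uto\zeta$ when
\[
\max_{T\in{\cal T}_n}\|\zeta(T)-\zeta\|\to0\ \text{ in probability as }
n\to\infty,\qquad
\zeta(T_k)\to\zeta\ \text{ a.s.\ as }k\to\infty .
\]
The second requirement serves only for Theorem \ref{theo2}. The next lemma is
the source of uniformity in $T$. It combines the argument of Maker \cite{Maker}
(see also Breiman \cite{Br}) with the usual reduction of final segments to
backward sums (see for instance Ling \cite{Ling}).

\begin{lem}\label{erg}
For $0\le m\le\infty$, let $g_{t,m}=g_m(X_t,X_{t-1},\ldots)$ be random
continuous maps on a compact set ${\cal K}\subset\R^d$. Suppose that
$\E\sup_m\|g_{0,m}\|_{\cal K}<\infty$ and
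$\|g_{0,m}-g_{0,\infty}\|_{\cal K}\to0$ a.s. Then $\E g_{0,\infty}$ is
continuous, and $\av{g_{t,t-1}}\uto\E g_{0,\infty}$ in the norm
$\|\cdot\|_{\cal K}$.
\end{lem}

\begin{proof}
Continuity follows from dominated convergence. Suppose first that $g_{t,m}=g_t$
does not depend on $m$. The ergodic theorem covers the intervals $T_k$, because
$v_n\to\infty$. By stationarity, the largest error over the intervals $\oT_k$,
$k\in\Pi_n$, has the law of a variable bounded by
\[
\sup_{j\ge v_n}\Big\|\frac1j\sum_{t=1}^jg_{-t}-\E g_0\Big\|_{\cal K}.
\]
This tends to $0$ a.s.\ by the ergodic theorem for the reversed sequence.

In general, put $\eta_{t,m}=\sup_{j\ge m}\|g_{t,j}-g_{t,\infty}\|_{\cal K}$. For
each fixed $m$, the first case gives $\av{g_{t,\infty}}\uto\E g_{0,\infty}$ and
\[
\big\|\av{g_{t,t-1}-g_{t,\infty}}\big\|_{\cal K}
\le\frac1{|T|}\sum_{t=1}^m\eta_{t,0}+\av{\eta_{t,m}}\ \uto\ \E\eta_{0,m}.
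\]
By dominated convergence, $\E\eta_{0,m}\to0$ as $m\to\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{theo1} and Theorem \ref{theo2}}

\begin{proof}[\bf Proof of Theorem \ref{theo1}]
All $o_P$ and $O_P$ terms are uniform over the intervals $T\in{\cal T}_n$, or
the indices $k\in\Pi_n$, under consideration.

\medskip\noindent{\it Step 1: consistency.}
Let $\varphi(v)=vv'/(1+\|v\|^2)$. This map is bounded and continuous, and
$\varphi(v)\preceq vv'$ in the order of symmetric matrices. By Lemma
\ref{bounds}(i) and (ii), Lemma \ref{erg} applies to $q_{t,m}$ on $\Theta$, and
to $\partial^2q_{t,m}$ and $\varphi(\partial q_{t,m})$ on $U$. The function
$\E q_0$ is continuous on the compact set $\Theta$ and is minimal only at
$\theta_0$. So any function uniformly close to it has all its minimisers close
to $\theta_0$. This gives the first of the following statements, and the other
two follow by evaluating at $\hth(T)$:
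\begin{equation}\label{cons}
\hth(T)\uto\theta_0,\qquad \hF(T)\uto F,\qquad
\hG(T)\succeq\av{\varphi(\partial\hq_t(\hth(T)))}\uto\Gamma:=\E\varphi(s_0).
\end{equation}
The matrix $\Gamma$ has the same kernel as $G$, so it is positive definite.

\medskip\noindent{\it Step 2: linearisation.}
Put $S(T)=\sum_{t\in T}s_t$. By the invariance principle,
\[
\max_{T\in{\cal T}_n}\|S(T)\|\le2\max_{k\le n}\|S(T_k)\|=O_P(\sqrt n).
\]
With probability tending to one, every $\hth(T)$ lies in $U$ and is therefore a
critical point of $\av{\hq_t}$. On this event Taylor's formula reads
\[
0=\sum_{t\in T}\partial\hq_t(\theta_0)
+|T|\,\widetilde F(T)\big(\hth(T)-\theta_0\big),\qquad
\widetilde F(T)=\int_0^1
\av{\partial^2\hq_t\big(\theta_0+z(\hth(T)-\theta_0)\big)}\,dz .
\]
Step 1 gives $\widetilde F(T)=F+o_P(1)$. The sum equals $S(T)+O_P(1)$ by Lemma
\ref{bounds}(iii). Hence
\begin{equation}\label{lin}
|T|\big(\hth(T)-\theta_0\big)=-\big(F^{-1}+o_P(1)\big)\big(S(T)+O_P(1)\big)
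=-F^{-1}S(T)+o_P(\sqrt n).
\end{equation}

\noindent{\it Step 3: the normalising matrix.}
Let $\Sigma=FG^{-1}F$ and fix $\varepsilon\in(0,1)$. For $|T|\ge\varepsilon n$,
(\ref{lin}) gives $\hth(T)-\theta_0=O_P(n^{-1/2})$. When $\hth(T)\in U$, the
mean value inequality gives
$\|\partial\hq_t(\hth(T))-s_t\|\le CZ_t^4\|\hth(T)-\theta_0\|+e_t$. For these
long intervals, (\ref{Z8}) and Lemma \ref{bounds}(iii) therefore yield
\[
\av{\|\partial\hq_t(\hth(T))-s_t\|^2}
\le O_P(n^{-2})\sum_{t=1}^nZ_t^8+\frac{2}{\varepsilon n}\sum_{t\ge1}e_t^2=o_P(1).
\]
Also $\av{s_ts_t'}\uto G$ by Lemma \ref{erg}. By the Cauchy--Schwarz inequality
$\hG(T)=G+o_P(1)$, and so $\hS(T)=\Sigma+o_P(1)$ for $|T|\ge\varepsilon n$.

A shorter interval has weight less than $\varepsilon$ in $\hS_{n,k}$. By
(\ref{cons}), with probability tending to one, all $T\in{\cal T}_n$ satisfy
$\hG(T)\succeq\Gamma/2$ and $\|\hF(T)\|\le2\|F\|$, hence $\|\hS(T)\|\le C$. Thus
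$\|\hS_{n,k}-\Sigma\|\le C\varepsilon+o_P(1)$. As $\varepsilon$ is arbitrary,
$\hS_{n,k}=\Sigma+o_P(1)$.

\medskip\noindent{\it Step 4: conclusion.}
Let $V_{n,k}=n^{-1/2}\big(S(T_k)-\frac knS(T_n)\big)$, which is $O_P(1)$. Since
$S(\oT_k)=S(T_n)-S(T_k)$, (\ref{lin}) gives
\[
\frac{k}{\sqrt n}\big(\hth(T_k)-\hth(T_n)\big)=-F^{-1}V_{n,k}+o_P(1),\qquad
\frac{n-k}{\sqrt n}\big(\hth(\oT_k)-\hth(T_n)\big)=F^{-1}V_{n,k}+o_P(1).
\]
With Step 3, this shows that for both $j=1$ and $j=2$
\[
\hQ_{n,k}^{(j)}=\|G^{-1/2}V_{n,k}\|^2+o_P(1).
\]
By the invariance principle, $G^{-1/2}V_{n,[n\tau]}$ converges in law to
$W_d(\tau)$ in $D([0,1],\R^d)$. So $\max_{0\le k\le n}\|G^{-1/2}V_{n,k}\|^2$ has
the required limit. Once $v_n<\varepsilon n$, restricting $k$ to $\Pi_n$ lowers
this maximum by at most
$\sup_{\tau\notin(\varepsilon,1-\varepsilon)}\|G^{-1/2}V_{n,[n\tau]}\|^2$. This
bound converges in law to the same supremum for $W_d$, which tends to $0$ with
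$\varepsilon$ because $W_d(0)=W_d(1)=0$.
\end{proof}

\begin{rem}
The condition $f\equiv0$ of the ARCH-type case was used only for the existence
of the stationary solution. The rest of the proof needs only A$(f,1)$.
\end{rem}

\begin{proof}[\bf Proof of Theorem \ref{theo2}]
Let $k=[n\tau^*]$, which lies in $\Pi_n$ for large $n$. Let $\lambda_n$ be the
smallest eigenvalue of $\hS_{n,k}$. By the triangle inequality,
\begin{equation}\label{low}
\hQ_n\ge\frac{\min(k,n-k)^2}{4n}\,\lambda_n\,\|\hth(T_k)-\hth(\oT_k)\|^2 .
\end{equation}
On $T_k$ we observe the first stationary solution, so the almost sure part of
(\ref{cons}) applies. Thus $\hth(T_k)\to\theta_1^*$, $\hF(T_k)$ has a positive
definite limit, and $\hG(T_k)$ is eventually positive definite. Moreover
$\|\hG(T_k)\|=o(n)$ a.s.\ by Lemma \ref{bounds}(i) and (\ref{Z8}). Since
$\hS_{n,k}\succeq\frac kn\hS(T_k)$, we get $n\lambda_n\to\infty$ a.s. By
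(\ref{low}), it remains to prove that $\hth(\oT_k)\to\theta_2^*$ a.s.

Following \cite{BKW}, we compare the data with the stationary solution $Y$ that
has parameter $\theta_2^*$ and the same innovations. For any integer $k$, let
$X^{(k)}$ be the process whose parameter changes after time $k$. Put
\[
\delta_j=\big\|(X^{(k)}_{k+j})^p-Y_{k+j}^p\big\|_{L^2}.
\]
By stationarity, $\delta_j$ does not depend on $k$, and
$\delta_j=\delta_0<\infty$ for $j\le0$. For $j\ge1$, equation (\ref{model})
gives $\delta_j\le\sum_{i\ge1}\beta_i\delta_{j-i}$ with
$\beta_i=\beta_i(\theta_2^*)$. So every $\delta_j$ is finite, and summing over
$1\le j\le N$ yields
\[
\Big(1-\sum_i\beta_i\Big)\sum_{j=1}^N\delta_j\le\delta_0\sum_ii\beta_i .
\]
The right side is finite because $\ell>2$. Hence $\sum_{j\ge1}\delta_j<\infty$.
With the convention $\alpha_0^{(0)}=1$, set
\[
\Delta_{k,t}=\sum_{i\ge0}\alpha_i^{(0)}\big|(X^{(k)}_{t-i})^p-Y_{t-i}^p\big|,
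\qquad \Lambda_k=\sum_{t>k}\Delta_{k,t}.
\]
The $\Lambda_k$ are identically distributed, and
$\|\Lambda_k\|_{L^2}\le\sum_i\alpha_i^{(0)}(i\delta_0+\sum_{j\ge1}\delta_j)
<\infty$. The Borel--Cantelli lemma gives $\Lambda_k=o(\sqrt k)$ a.s.

Return to $k=[n\tau^*]$, and mark with a superscript $Y$ the quantities computed
from $Y$. Passing from $\hq_t^{\,Y}$ to $\hq_t$ changes $1/h$ and $\log h$ by at
most $C\Delta_{k,t}$. It changes $r$ (if $p=1$) or $r^2$ (if $p=2$) by at most
$\Delta_{k,t}$. By (\ref{env}) for $Y$,
\[
\sum_{t=k+1}^n\|\hq_t-\hq_t^{\,Y}\|_\Theta
\le C\sum_{t=k+1}^n\big((Z_t^Y)^2\Delta_{k,t}+\Delta_{k,t}^2\big)
\le C\Big(\Lambda_k\max_{1\le t\le n}(Z_t^Y)^2+\Lambda_k^2\Big)=o(n)
\quad\text{a.s.}
\]
Now apply Lemma \ref{erg} to $\hq_t^{\,Y}$ on $T_n$ and on $T_k$, and subtract
the two sums. With the last display, this shows that the average of $\hq_t$ over
$\oT_k$ tends a.s.\ to $\E q_0^Y$, uniformly on $\Theta$. By Lemma \ref{pop},
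this limit is minimal only at $\theta_2^*$. Hence $\hth(\oT_k)\to\theta_2^*$
a.s.
\end{proof}

\end{document}
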